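\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[margin=2cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cI}{\mathcal I}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cU}{\mathcal U}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Tr}{Tr}

\title[KL spectrum and dependence]{Karhunen--Lo\`eve Spectrum of Multiparameter Brownian Bridge and a Spectral Characterization of Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\begin{abstract}
We study the Karhunen--Lo\`eve (KL) eigenvalues in $L^2(dF)$ of the Brownian bridge of an arbitrary continuous distribution function $F$ on $\mathbb R^d$, $d\ge2$. They describe the limiting null law of the multivariate Cram\'er--von Mises statistic, which is known to depend on $F$. We prove that this law determines the mutual information of $F$ when $d=2$, and Han's dual total correlation in every dimension. When this quantity is finite, it is the only feature of $F$ that enters the first two terms of the log-Laplace transform, of the logarithmic small ball probability, and of the partial sums of the square roots of the eigenvalues. No smoothness is assumed. Consequently, the bridge has the spectrum of the standard pinned Brownian sheet if and only if the coordinates are independent. This characterization includes singular distributions.
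\end{abstract}
\maketitle

\section{Introduction}
Let $F_n$ be the empirical distribution function of a sample from a continuous distribution function $F$ on $\mathbb R^d$. The Cram\'er--von Mises (CvM) statistic $n\int(F_n-F)^2dF$ converges in law to
\[
\omega_F^2=\int B_F^2\,dF=\sum_{k\ge1}\lambda_k^F\xi_k^2 .
\]
Here $B_F$ is the centered Gaussian field with covariance $F(s\wedge t)-F(s)F(t)$, the $\lambda_k^F$ are its Karhunen--Lo\`eve (KL) eigenvalues in $L^2(dF)$ in decreasing order, and the $\xi_k$ are independent standard normal variables. For $d=1$, $B_F$ is a time-rescaled Brownian bridge and $\lambda_k^F=(k\pi)^{-2}$ for every $F$, so one table serves all null hypotheses \cite{AD}. For $d\ge2$ the law depends on the copula of $F$. It has been tabulated for the uniform distribution $\Pi$ on $[0,1]^d$ \cite{CC}.

Chhabra, Goswami and Thekkedath Haridas \cite{CGT} obtained a family of non-uniform rescalings of $[0,1]$ whose KL eigenvalues remain proportional to $k^{-2}$ in the unweighted space $L^2(dt)$. They asked for tractable multiparameter rescalings, with a view to multivariate inference. This suggests two questions. Which multiparameter rescalings keep the standard spectrum? When the spectrum changes, which feature of $F$ does it record? We answer both in $L^2(dF)$, where every rescaling of the separate coordinates keeps the spectrum.

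The earlier results closest to ours rest on a tensor product structure. The leading logarithmic small ball asymptotics of the Brownian sheet is due to Cs\'aki \cite{Cs}. Karol', Nazarov and Nikitin \cite{KNN} treated general covariances of tensor product type; see \cite{KN,Ra} for extensions and \cite{NP} for a survey. Higher order terms were obtained for integrated Brownian sheets in \cite{FT}, and exact asymptotics for certain double sums in \cite{Roz}. In both cases the eigenvalues are products. In spectral theory, second terms are known for certain smooth bisingular operators on products of closed manifolds \cite{Ba}. To our knowledge, the second term has not been identified for a general dependent distribution, and it was not known whether a dependent distribution can have the same CvM limit as $\Pi$.

We show that the second term is an entropy. For example, if $(X,Y)\sim F$ has finite mutual information $\cI(X;Y)$, then
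\[
\cI(X;Y)=\lim_{n\to\infty}\frac{\pi^2}{\log n}\sum_{k=1}^n\Bigl(\sqrt{\lambda^\Pi_k}-\sqrt{\lambda_k^F}\Bigr).
\]
In higher dimensions, mutual information is replaced by dual total correlation \cite{Han,Au}. The proof treats one coordinate as time. A matrix Riccati equation reduces the effect of this coordinate to nuclear norms in one dimension less, plus a boundary term. A conditional time rescaling shows that the boundary term does not see the dependence.

Section~\ref{s:not} fixes the notation, and Section~\ref{s:main} states the results. Section~\ref{s:lead} treats the leading term, and Section~\ref{s:nuc} the nuclear norms. The Riccati equation and the boundary term are studied in Sections~\ref{s:ric} and~\ref{s:bdy}. Section~\ref{s:proof} completes the proofs. Examples and concluding remarks follow in Sections~\ref{s:ex} and~\ref{s:con}.

\section{Notations}\label{s:not}
Put $\ell(R)=\log(e+R)$ and $\kappa_d=1/(\pi^{d-1}(d-1)!)$. We write $\ell$ for $\ell(R)$. Constants $C$ depend only on the dimension unless stated otherwise. Rates in $o(\cdot)$ may depend on the measure.

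Let $\mathcal M_d$ be the set of probability measures on $[0,1]^d$ with atomless one-dimensional marginals. We call such a measure a copula if these marginals are uniform. Applying the marginal distribution functions replaces $F$ by its copula and does not change $\lambda_k^F$. A \emph{step function} is a function that is constant on the dyadic cubes of some side $2^{-n}$, called cubes of level $n$.

Let $\Ent(\mu|\nu)$ be relative entropy and $\Ent(\mu)=\Ent(\mu|\Pi)$. If $\Ent(\mu)<\infty$, the \emph{dual total correlation} is
\[
D(\mu)=(d-1)\Ent(\mu)-\sum_{i=1}^d\Ent(\mu_{-i}),
\]
where $\mu_{-i}$ is the marginal that omits coordinate $i$. It is $0$ for $d=1$ and is the mutual information for $d=2$. Passing to the copula preserves $D$ and does not increase $\Ent$. We set $D(F)=D(\mu)$ if the copula $\mu$ of $F$ has finite entropy, and $D(F)=\infty$ otherwise.

Let $\mu$ be a copula of finite entropy and $q=d-1\geq1$. Write points as $(x,y)\in[0,1]^q\times[0,1]$, and put
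\begin{equation}\label{setup}
\nu=\mu_{-d},\qquad\bar\mu=\nu\otimes dy,\qquad c=\frac{d\mu}{d\bar\mu},\qquad c_y=c(\cdot,y),\qquad\cI=\Ent(\mu|\bar\mu).
\end{equation}
Then $\int c\,dy=1$ and $\int c_y\,d\nu=1$ almost everywhere. The definitions give
\begin{equation}\label{chain}
\Ent(\mu)=\Ent(\nu)+\cI=\int_0^1\Ent(c_y\nu)\,dy,\qquad D(\mu)=\cI+\int_0^1D(c_y\nu)\,dy .
\end{equation}
Let $\cI_i$ be the mutual information between coordinate $i$ and the others. Induction in \eqref{chain} gives $D(\mu)\ge\cI_i$ and $\Ent(\mu)\le\sum_{i\ge2}\cI_i$. Hence
\begin{equation}\label{compare}
\frac{\Ent(\mu)}{d-1}\le\max_i\cI_i\le D(\mu)\le(d-1)\Ent(\mu).
\end{equation}
In particular, $D(F)=0$ exactly when the coordinates are independent.

For a Hilbert--Schmidt operator $A$, let $s_k(A)$ be its singular values, $\|A\|_p$ its Schatten norms, and $\|A\|$ its operator norm. Define
\[
\cL(A)=\log\det(I+A^*A)=\sum_k\log(1+s_k(A)^2).
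\]
Multiplication by a contraction does not increase $\cL$, and $\cL(tA)\le\max(1,t^2)\cL(A)$. Since $\det(I+X+Y)\le\det(I+X)\det(I+Y)$ for $X,Y\ge0$, the functional $\cL$ is subadditive on operators with orthogonal ranges. Combine the same inequality with $(A+B)^*(A+B)\le(1+t)A^*A+(1+1/t)B^*B$, and optimize in $t>0$. This gives
\begin{equation}\label{tri}
\sqrt{\cL(A+B)}\le\sqrt{\cL(A)}+\sqrt{\cL(B)}.
\end{equation}
The following facts are checked on each singular value:
\begin{gather}
\cL(A)\le\|A\|_2^2,\qquad\|A\|_2^2\le3\cL(A)\ \text{ if }\|A\|\le2,\label{hs}\\
\|A\|_p^p=\frac p\pi\sin\frac{\pi p}2\int_0^\infty\cL(tA)\,t^{-1-p}dt,\qquad1\le p<2.\label{schatten}
\end{gather}
A \emph{pinching} keeps only the diagonal blocks of a kernel with respect to a partition. It does not increase Schatten norms.

For $\mu\in\mathcal M_d$, let $T_\mu$ be the operator on $L^2(\mu)$ with the \emph{orthant kernel} $\mathbf 1_{\{s\le t\}}$, where the order is coordinatewise. Thus $T_\mu g(t)=\int_{s\le t}g\,d\mu$. Put
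\[
\Lambda_\mu(R)=\cL(RT_\mu),\qquad\Delta_\mu=\Lambda_\Pi-\Lambda_\mu,\qquad Z_\mu(R)=\frac1\pi\int_0^R\Lambda_\mu(t)\frac{dt}{t^2}.
\]
These functions depend only on the copula, and $0\le\Lambda_\mu(R)\le R^2$. For $d=1$, the singular values of $T_\mu$ are $\sigma_k=1/(\pi(k-\frac12))$. If $\mu$ is the copula of $F$, the covariance operator of $B_F$ is $T_\mu T_\mu^*$ minus a nonnegative operator of rank at most one. Therefore $s_{k+1}(T_\mu)^2\le\lambda_k^F\le s_k(T_\mu)^2\le1$, and
\begin{equation}\label{bridge}
L_F(R):=-2\log\mathbb E\,e^{-R^2\omega_F^2/2}=\sum_k\log(1+R^2\lambda_k^F)=\Lambda_\mu(R)+O(\ell).
\end{equation}

\section{Dependence and the CvM limit law}\label{s:main}
\begin{theorem}\label{main}
Let $F$ be any continuous distribution function on $\mathbb R^d$, $d\ge2$. Then
\[
\limsup_{R\to\infty}\frac{L_\Pi(R)-L_F(R)}{R\log^{d-2}R}=\frac{D(F)}{\pi^{d-1}(d-2)!}\in[0,\infty].
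\]
If $D(F)<\infty$, the upper limit is a limit.
\end{theorem}

\begin{remark}
We have $L_\Pi(R)\sim\kappa_dR\log^{d-1}R$. Every absolutely continuous $F$ has the same leading term, by Proposition~\ref{weyl}. So the leading term cannot distinguish these distributions.
\end{remark}

The law of $\omega_F^2$ determines $L_F$. Together with \eqref{compare}, this gives the following characterization.

\begin{corollary}\label{rigid}
The law of $\omega_F^2$ determines $D(F)$. For a continuous $F$ the following are equivalent:
\begin{enumerate}
\item $\omega_F^2$ has the same law as $\omega_\Pi^2$;
\item $\lambda_k^F=\lambda_k^\Pi$ for all $k$;
\item $F$ is the product of its marginals.
\end{enumerate}
\end{corollary}

\begin{corollary}\label{cor}
If $D(F)<\infty$, then, as $n\to\infty$ and $\varepsilon\to0$,
\begin{align}
\sum_{k=1}^n\Bigl(\sqrt{\lambda_k^\Pi}-\sqrt{\lambda_k^F}\Bigr)&=\frac{D(F)+o(1)}{\pi^d(d-1)!}\log^{d-1}n,\label{kyfan}\\
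\frac{\log\mathbb P(\omega_F^2\le\varepsilon^2)}{\log\mathbb P(\omega_\Pi^2\le\varepsilon^2)}&=1-\frac{(d-1)D(F)+o(1)}{\log(1/\varepsilon)}.\label{ball}
\end{align}
\end{corollary}

\section{Leading term of the KL spectrum}\label{s:lead}
A kernel that depends on only some coordinates has the same nonzero singular values as the operator it defines between the corresponding marginal measures. We use this observation without further comment. In dimension $d$, call $A$ \emph{negligible} if $\cL(RA)=o(R\ell^{d-1})$. By \eqref{tri}, sums of negligible operators are negligible. Let $T_\mu^\#$ be the pinching of $T_\mu$ by the dyadic cubes of a fixed level.

\begin{lemma}\label{unif}
Let $\mu\in\mathcal M_d$, $a,b\in L^2(\mu)$ and $r=R\|a\|_{L^2}\|b\|_{L^2}$. Then
\begin{equation}\label{ub}
\cL(R\,bT_\mu a)\le Cr\,\ell(r)^{d-1}.
\end{equation}
Moreover, $T_\mu-T_\mu^\#$ is negligible, and so is the commutator $[T_\mu,a]$ for bounded $a$.
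\end{lemma}
\begin{proof}
Normalize $a$ and $b$, and replace $\mu$ by $(a^2+b^2)\mu/2$. This reduces \eqref{ub} to $a=b=1$.

We use a range tree \cite{Be}. Split the cube repeatedly in direction $1$ into halves of equal mass. Split each box so obtained repeatedly in direction $2$, and continue up to direction $d$. For $k\in\mathbb N_0^d$ there are $2^{|k|}$ chains $[0,1]^d=Q_0\supset Q_1\supset\dots\supset Q_d$ in which $Q_i$ comes from $Q_{i-1}$ by $k_i$ splits in direction $i$. Each has $\mu(Q_d)=2^{-|k|}$.

Almost every pair $(s,t)$ has exactly one chain such that $s,t\in Q_d$ and, for each $i$, the split of $Q_i$ in direction $i$ separates $s$ from $t$. Then $s\le t$ exactly when $s$ is in all the lower halves and $t$ in all the upper halves. So the orthant kernel is a sum over chains of rank one kernels with disjoint supports. With $m=(n+1)^{d-1}$, the sum over $|k|=n$ has rank at most $m2^n$ and squared Hilbert--Schmidt norm at most $m2^{-n}$. Jensen's inequality and \eqref{tri} give
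\[
\sqrt{\Lambda_\mu(R)}\le\sum_{n\ge0}\bigl((n+1)^{d-1}2^n\log(1+R^24^{-n})\bigr)^{1/2}\le C(R\ell^{d-1})^{1/2}.
\]

Between two different dyadic cubes, the orthant kernel is zero or is an orthant kernel in fewer coordinates (possibly none). By \eqref{ub}, $T_\mu-T_\mu^\#$ is negligible. A step function commutes with $T_\mu^\#$ at a suitable level, so its commutator with $T_\mu$ is negligible. Step functions are dense in $L^2(\mu)$, and \eqref{ub} gives the general case.
\end{proof}

We record an elementary summation rule. Suppose $|\phi(r)|\le r^2$ and $\phi(r)/(r\ell(r)^j)\to A$, where $j\ge0$. Then
\begin{equation}\label{sum}
\frac1R\sum_k\phi(R\sigma_k)\quad\text{and}\quad\frac1\pi\int_0^R\phi(t)\frac{dt}{t^2}\quad\text{are both}\quad\frac{A+o(1)}{\pi(j+1)}\,\ell^{j+1}.
\end{equation}
Indeed, bounded arguments contribute $O(1)$, and the rest is compared with $\pi^{-1}\int_1^R(\log t)^jdt/t$. In the same way, a one-sided bound $\pm\phi(r)\le Br\ell(r)^j$ with $B\ge1$ gives the one-sided bound $CB\ell^{j+1}$. The sum is relevant because
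\begin{equation}\label{tensor}
\Lambda_{\nu\otimes dy}(R)=\sum_k\Lambda_\nu(R\sigma_k).
\end{equation}

The next statement is a first-order result of the type proved in \cite{KNN}. We include its short proof.

\begin{proposition}\label{weyl}
For $a,b\in L^2(\Pi)$, we have $\cL(R\,bT_\Pi a)/(R\ell^{d-1})\to\kappa_d\int|ab|\,d\Pi$. Hence every absolutely continuous $\mu\in\mathcal M_d$ satisfies
\begin{equation}\label{count}
\Lambda_\mu(R)\sim\kappa_dR\ell^{d-1},\qquad\#\{k:s_k(T_\mu)>1/R\}\sim\frac{\kappa_d}\pi R\ell^{d-1}.
\end{equation}
\end{proposition}
\begin{proof}
For $d=1$, $\Lambda_\Pi(R)=\log\cosh R$. The case $a=b=1$ follows by induction from \eqref{sum} and \eqref{tensor}. For step functions, $bT_\Pi^\#a$ is equivalent to $\bigoplus_Qa_Qb_Q\Pi(Q)T_\Pi$, which has the stated limit. Lemma~\ref{unif} and \eqref{tri} remove the pinching and extend the limit to $L^2$. Take $a=b=\sqrt{d\mu/d\Pi}$ for the first relation in \eqref{count}.

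The second relation follows from the Valiron--Titchmarsh theorem \cite[Ch.~7]{BGT}. It states that, for slowly varying $h$, the relation $\sum_k\log(1+R^2s_k^2)\sim Rh(R)$ implies $\#\{k:s_k>1/R\}\sim Rh(R)/\pi$.
\end{proof}

\section{Nuclear norms of truncated expansions}\label{s:nuc}
Let $\nu\in\mathcal M_q$ be absolutely continuous, $q\ge1$. Write $T=T_\nu=\sum_ks_k\,\phi_k\otimes\psi_k$ for the singular value expansion, so $T\psi_k=s_k\phi_k$. The functions $\phi_k,\psi_k$ are bounded, because the kernel is. Let $T^\rho$ be the sum over $s_k>1/\rho$. By \eqref{ub},
\begin{equation}\label{trunc}
\operatorname{rank}T^\rho+\rho^2\|T-T^\rho\|_2^2\le2\Lambda_\nu(\rho)\le C\rho\,\ell(\rho)^{q-1}.
\end{equation}
For a probability density $g$ with respect to $\nu$, define
\[
N_\rho(g)=\|\sqrt g\,T^\rho\sqrt g\|_1 .
\]
Nonnegative definite matrices satisfy the variational formula \cite{Al}
\begin{equation}\label{var}
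\|H_1^{1/2}H_2^{1/2}\|_1=\inf_{P>0}\tfrac12\Tr(H_1P+H_2P^{-1}).
\end{equation}
The left side equals $N_\rho(g)$ when $H_1,H_2$ are the Gram matrices in $L^2(g\nu)$ of the retained functions $\sqrt{s_k}\phi_k$ and $\sqrt{s_k}\psi_k$. So $N_\rho$ is an infimum of linear functionals of $g$, and is concave.

\begin{lemma}\label{szego}
There is an absolute constant $\gamma_0$ such that, for bounded $g$ and $\rho\to\infty$,
\[
N_\rho(g)=Z_{g\nu}(\rho)+\frac{\kappa_q}\pi\bigl(\gamma_0-\Ent(g\nu|\nu)+o(1)\bigr)\ell(\rho)^{q-1}.
\]
\end{lemma}
\begin{proof}
Constants here may depend on $\sup g$. Put $n_\rho=\rho\,\ell(\rho)^{q-1}$ and $\gamma(u)=\pi^{-1}\int_0^1\log(1+u^2/z^2)\,dz$. Then $\gamma(u)=u+O(u^2)$ at zero and $\gamma(u)=O(\log u)$ at infinity. We first claim that, for bounded $a\ge0$ and fixed $t>0$,
\begin{equation}\label{claim}
\frac{\cL(t\rho\,aT^\rho a)}{n_\rho}\longrightarrow\kappa_q\int\gamma(ta^2)\,d\nu .
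\end{equation}
The operator $T^\rho$ is $T$ multiplied by a projection, on either side. Hence \eqref{tri} and \eqref{ub} reduce the claim to step functions $a$. Take $T^\#$ at the level of $a$.

Let $X,X'$ be the self-adjoint dilations of $\rho T$ and $\rho T^\#$, and let $\chi(s)=s\mathbf 1_{\{|s|\le1\}}$. Make $\chi$ continuous by linear interpolation on $1\le|s|\le1+\delta$, and call the result $\chi_\delta$. Apply \eqref{count} to $\nu$ and to its restrictions to the cubes. It shows that replacing $\chi$ by $\chi_\delta$ changes $\chi(X)$ and $\chi(X')$ by at most $(C\delta+o(1))n_\rho$ in squared Hilbert--Schmidt norm. Also $|\chi_\delta(s)-\chi_\delta(s')|\le C_\delta|(s+i)^{-1}-(s'+i)^{-1}|$. Expanding in the two eigenbases, and using the resolvent identity and \eqref{hs}, we get
\[
\|\chi_\delta(X)-\chi_\delta(X')\|_2^2\le C_\delta^2\|(X+i)^{-1}-(X'+i)^{-1}\|_2^2\le3C_\delta^2\cL(X-X')=o(n_\rho).
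\]
The dilation of $\rho T^\rho$ is $X-\chi(X)$. Therefore $\cL(\rho T^\rho-\rho(T^\#)^\rho)=o(n_\rho)$, and we may replace $T^\rho$ by $(T^\#)^\rho$ in \eqref{claim}.

On the block of a cube $Q$, the function $a$ is constant. For $0<z\le1$, that block has $(\kappa_q\nu(Q)z/\pi+o(1))n_\rho$ singular values above $1/(z\rho)$, and never more than $Czn_\rho$. This proves \eqref{claim}.

Now let $a=\sqrt g$. By \eqref{schatten},
\[
\frac{\pi(N_\rho(g)-Z_{g\nu}(\rho))}{\ell(\rho)^{q-1}}=\int_0^\infty\frac{\cL(t\rho\,aT^\rho a)-\mathbf 1_{\{t\le1\}}\cL(t\rho\,aTa)}{n_\rho}\,\frac{dt}{t^2}.
\]
For $t\le1$, we have $\cL(t\rho\,aTa)\le Ctn_\rho$. The square roots of the two terms in the numerator differ by at most $Ct\sqrt{n_\rho}$, by \eqref{tri} and \eqref{trunc}. So the numerator is $O(t^{3/2}n_\rho)$. For $t>1$ it is $O((1+\log t)n_\rho)$, by the rank bound. Dominated convergence gives the limit
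\[
\kappa_q\iint\bigl(\gamma(tg)-tg\mathbf 1_{\{t\le1\}}\bigr)\frac{dt}{t^2}\,d\nu=\kappa_q\int(\gamma_0g-g\log g)\,d\nu,
\]
where $\gamma_0=\int_0^\infty(\gamma(u)-u\mathbf 1_{\{u\le1\}})u^{-2}du$.
\end{proof}

\begin{lemma}\label{crude}
For $\rho\ge1$ and $g\le M$,
\[
N_\rho(1)\le Z_\nu(\rho)+C\ell(\rho)^{q-1},\qquad N_\rho(g)\ge Z_{g\nu}(\rho)-C(1+\log M)\ell(\rho)^{q-1}.
\]
\end{lemma}
\begin{proof}
For $t\le\rho$, $\cL(tT^\rho)\le\Lambda_\nu(t)$. For $t>\rho$, $\cL(tT^\rho)\le\Lambda_\nu(\rho)+2\log(t/\rho)\operatorname{rank}T^\rho$. The first bound follows from \eqref{schatten} and \eqref{trunc}.

Put $r=\rho/M$ and $s_k'=s_k(T_{g\nu})$. Since $\|\sqrt g(T-T^\rho)\sqrt g\|\le1/r$, we have $N_\rho(g)\ge\sum_k(s'_k-1/r)_+$. Hence
\[
Z_{g\nu}(r)\le\sum_k\min(s_k',rs_k'^2)\le N_\rho(g)+2\Lambda_{g\nu}(r)/r.
\]
By \eqref{ub}, the last term is at most $C\ell(\rho)^{q-1}$, and $Z_{g\nu}(\rho)-Z_{g\nu}(r)\le C\ell(\rho)^{q-1}\log M$.
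\end{proof}

\section{A Riccati equation in the last coordinate}\label{s:ric}
In this section and the next, $\mu$ is a copula of finite entropy and the notation is that of \eqref{setup}. We take $R$ large in terms of $d$, and put
\[
\cN=R\ell^{d-2},\qquad\rho=R\ell^3,\qquad m=\operatorname{rank}T_\nu^\rho,\qquad S_k=Rs_k,\qquad S=\operatorname{diag}(S_1,\dots,S_m).
\]
Let $\alpha=(\sqrt{S_k}\phi_k)_{k\le m}$ and $\beta=(\sqrt{S_k}\psi_k)_{k\le m}$. Let $A$ be the operator on $L^2(\mu)$ with kernel $\alpha(x)^\top\beta(x')\mathbf 1_{\{y'\le y\}}$. A bar denotes the corresponding object for $\bar\mu$, which has the same $\nu$ and $S$. By \eqref{trunc}, \eqref{ub} and \eqref{tri},
\begin{equation}\label{approx}
\|A-RT_\mu\|_2^2\le R^2\|T_\nu-T_\nu^\rho\|_2^2\le C\cN\ell^{-3},\qquad|\cL(A)-\Lambda_\mu(R)|\le C\cN/\ell .
\end{equation}
Define $H_1(y)=\int\alpha\alpha^\top c_y\,d\nu$ and $H_2(y)=\int\beta\beta^\top c_y\,d\nu$. These matrices are bounded in $y$ and nonnegative definite, and each has integral $S$ over $[0,1]$. Consider the system
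\begin{equation}\label{ode}
u'=H_2v,\qquad v'=H_1u.
\end{equation}
Let $(U,V)$ be its matrix solution with $U(0)=V(0)=I$, and put
\[
\Phi=\log\det\tfrac12\bigl(U(1)+V(1)\bigr).
\]
For $\bar\mu$ we have $U=V=e^{yS}$, so $\bar\Phi=\Tr S$. Let $c^{(n)}_y$ be the average of $c_{y'}$ over the dyadic interval of level $n$ containing $y$. Note that $c_y^{(n)}\le2^n$.

\begin{proposition}\label{ric}
With $\rho'=R/\ell^2$, we have, for every $n$,
\begin{gather}
0\le\Tr S-\Phi\le R\int_0^1\bigl(N_\rho(1)-N_\rho(c_y)\bigr)dy,\label{ric1}\\
\Tr S-\Phi\ge R\int_0^1\bigl(N_{\rho'}(1)-N_{\rho'}(c^{(n)}_y)\bigr)dy-C2^n\cN/\ell.\label{ric2}
\end{gather}
\end{proposition}

\begin{remark}
The argument for the upper bound in \eqref{ric1} is the Riccati trace argument used for the entropy of geodesic flows in \cite{OS,BW}.
\end{remark}

\begin{proof}[Proof of Proposition~\ref{ric}]
Since $(U^\top V)'=V^\top H_2V+U^\top H_1U$, the matrix $U^\top V$ is symmetric and at least $I$. So $U,V$ are invertible and $P=UV^{-1}$ is positive definite. We have $(\log\det V)'=\Tr H_1P$ and $(\log\det U)'=\Tr H_2P^{-1}$. The inequality $(I+P)/2\ge P^{1/2}$ and \eqref{var} give
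\[
\Phi\ge\tfrac12\log\det(U(1)V(1))=\tfrac12\int_0^1\Tr(H_1P+H_2P^{-1})\,dy\ge R\int_0^1N_\rho(c_y)\,dy.
\]
As $\Tr S=RN_\rho(1)$, this is the upper bound in \eqref{ric1}.

For a constant matrix $G>0$, put $\Xi_G=\frac12\log\det\frac12(U^\top G^{-1}U+V^\top GV)$ and $\tilde P=G^{-1/2}PG^{-1/2}$. Differentiation yields
\begin{equation}\label{energy}
\Xi_G'=\Tr\bigl[(G^{1/2}H_1G^{1/2}+G^{-1/2}H_2G^{-1/2})\tilde P(I+\tilde P^2)^{-1}\bigr]\le\tfrac12\Tr(H_1G+H_2G^{-1}).
\end{equation}
Also $\Xi_I(0)=0$, and $\Phi\le\Xi_I(1)$ because $((I+P)/2)^2\le(I+P^2)/2$. The choice $G=I$ gives $\Phi\le\Tr S$.

Let $r=\operatorname{rank}T_\nu^{\rho'}\le C\cN/\ell^2$. On each dyadic interval $J$ of level $n$ we use $G=G_J\oplus I_{m-r}$. To choose $G_J$, take an almost optimal matrix in \eqref{var} for the leading $r\times r$ blocks of $\int_JH_1$ and $\int_JH_2$, and clip its eigenvalues to $[1/R,R]$. Clipping increases the matrix and its inverse by at most $I/R$. Over all $J$ it therefore costs at most $\sum_{k\le r}s_k\le r$. So the integrals of the right side of \eqref{energy} can be made to add up to at most
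\[
\Tr S-RN_{\rho'}(1)+R\int_0^1N_{\rho'}(c_y^{(n)})\,dy+2r.
\]
The matrices inside $\Xi_G$ and $\Xi_I$ differ by rank at most $2r$, and each is at most $R$ times the other. Thus $|\Xi_G-\Xi_I|\le r\log R$. Using this at both ends of each $J$ proves \eqref{ric2}.
\end{proof}

We next relate $\Phi$ to $\cL(A)$. On $L^2(\mu)^2$ and $\mathbb R^{2m}$ define
\[
\cA=\begin{pmatrix}0&A^*\\-A&0\end{pmatrix},\qquad\cG=(I+\cA)^{-1},\qquad\Omega=\begin{pmatrix}I&I\\-I&I\end{pmatrix},\qquad\Sigma=S\oplus S.
\]
Let $\iota:\mathbb R^{2m}\to L^2(\mu)^2$ be the isometry $\iota(\eta,\xi)=(\sum\eta_k\psi_k,\sum\xi_k\phi_k)$. Put
\[
W=\Sigma^{1/2}\iota^*\cG\iota\Sigma^{1/2},\qquad\Theta=\log\det(I+\Omega^{-1}W).
\]
As $\cA$ is skew-adjoint, $\|\cG\|\le1$ and the symmetric part of $\Omega+W$ is at least $I$. So $\Theta$ is well defined. We call it the \emph{boundary term}.

\begin{lemma}\label{det}
$\Phi=\cL(A)+\Theta$.
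\end{lemma}
\begin{proof}
Let $(U_0,V_0)$ solve \eqref{ode} with $U_0(0)=0$, $V_0(0)=I$. We first verify the identity $\log\det V_0(1)=\cL(A)$, a classical formula for semi-separable kernels \cite[Ch.~IX]{GGK}. Put $\Gamma_tg=\int_{y\le t}\beta g\,d\mu$ and $K_t=\int_0^t\Gamma_y^*H_1(y)\Gamma_y\,dy$, so that $K_1=A^*A$. For a solution with $u(0)=0$, the function $g=\mathbf 1_{\{y\le t\}}\beta^\top v$ satisfies $u(t)=\Gamma_tg$ and $(I+K_t)g=\Gamma_t^*v(t)$. Hence $V_0'=H_1\Gamma_t(I+K_t)^{-1}\Gamma_t^*V_0$. Liouville's formula gives $(\log\det V_0)'=(\log\det(I+K_t))'$, as required.

For an arbitrary solution, put $z=(v(1),u(0))$, $g=\beta^\top v$ and $h=\alpha^\top u$. Integrating \eqref{ode} gives
\[
(I+\cA)(g,h)=\iota\Sigma^{1/2}z,\qquad\Sigma^{1/2}\iota^*(g,h)=(u(1)-u(0),\,v(1)-v(0)).
\]
Therefore $(u(1)+v(1),\,u(0)-v(0))=(\Omega+W)z$. Regard both sides as linear functions of $(v(0),u(0))$ and take determinants. The result is $\det(U(1)+V(1))=\det(\Omega+W)\det V_0(1)$. Finally, $\det\Omega=2^m$.
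\end{proof}

Apply Lemma~\ref{det} and \eqref{approx} to $\mu$ and to $\bar\mu$. We obtain the identity on which the induction rests:
\begin{equation}\label{master}
\Delta_\mu(R)=\Delta_{\bar\mu}(R)+(\Tr S-\Phi)+(\Theta-\bar\Theta)+O(\cN/\ell).
\end{equation}
The last error is uniform in $\mu$.

\section{Conditional time rescaling and the boundary term}\label{s:bdy}
\begin{proposition}\label{bdy}
We have $|\Theta-\bar\Theta|\le C\cN\log(2+\cI)$, and $\Theta-\bar\Theta=o(\cN)$.
\end{proposition}

Two estimates are needed first. Let $\jmath:L^2(\nu)\to L^2(\mu)$ be the inclusion of the functions that do not depend on $y$.

\begin{lemma}\label{aux}
Let $M\ge2$, and let $w$ satisfy $|w|\le1$ and $|w|c\le M$. Put $\hat w(x,y)=\int_0^y(wc)(x,y')\,dy'$. Then
\[
\cL(RT_\mu w\jmath)\le C\cN\log^2M,\qquad\cL\bigl(R(T_\mu w\jmath-\hat w\jmath T_\nu)\bigr)=o(\cN).
\]
The same holds for $T_\mu^*$ and $T_\nu^*$, with $\int_y^1$ in the definition of $\hat w$.
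\end{lemma}
\begin{proof}
For a dyadic interval $J$ with lower and upper halves $J^-,J^+$, put $w_J(x)=\int_{J^-}wc\,dy$. Since $\mathbf 1_{\{y'<y\}}=\sum_J\mathbf 1_{J^-}(y')\mathbf 1_{J^+}(y)$,
\[
T_\mu w\jmath=\sum_J\mathbf 1_{J^+}\jmath T_\nu w_J,\qquad\hat w\jmath T_\nu=\sum_J\mathbf 1_{J^+}\jmath w_JT_\nu .
\]
For $|J|=2^{-j}$ put $\delta_j=\min(1,M2^{-j})$. Then $|w_J|\le\delta_j$ and $\int|w_J|\,d\nu\le|J|$. By \eqref{ub} in dimension $q$, a term $X$ of either series has $\cL(RX)\le C\cN|J|\delta_j^{1/2}$. Terms of the same level have orthogonal ranges. So the sum $X_j$ at level $j$ has $\sqrt{\cL(RX_j)}\le C\sqrt{\cN}\delta_j^{1/4}$.

Summing over $j$ proves the first bound. It also shows that the tails of both series are small, uniformly in $R$. The difference of corresponding terms is $\mathbf 1_{J^+}\jmath[T_\nu,w_J]$, which is negligible in dimension $q$ by Lemma~\ref{unif}. This proves the second bound. Reflecting all coordinates gives the adjoint statements.
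\end{proof}

Let $E=\{c\le M\}$. Since $\int\log^+c\,d\mu\le1+\cI$, we have $\mu(E^c)\le(1+\cI)/\log M$. For $R\le r\le2\rho$,
\begin{equation}\label{bad}
\sum_{s_k>1/r}\int_{E^c}(\phi_k^2+\psi_k^2)\,d\mu\le C\frac rR\,\cN\mu(E^c)^{1/2}.
\end{equation}
Indeed, the projection onto these $\phi_k$ equals $rT_\nu X$ for a contraction $X$. By \eqref{hs}, their contribution is at most $3\cL(r\mathbf 1_{E^c}\jmath T_\nu)$, and \eqref{ub} applies. The $\psi_k$ are treated in the same way.

\begin{proof}[Proof of Proposition~\ref{bdy}]
Fix $K=2^{j_0}$ with an integer $j_0\ge0$. Call an index $k\le m$ \emph{large} if $S_k>K$, \emph{small} if $S_k\le1/K$, and \emph{middle} otherwise. Each index corresponds to two coordinates of $\mathbb R^{2m}$. Obtain $\Sigma_t$ from $\Sigma$ by multiplying the large and small entries by $t\in[0,1]$. Let $W_t,\Theta_t$ be the resulting objects, and put
\[
\mathcal E_t=\iota\Omega^{-1}\Sigma_t\iota^*,\qquad\cG_t=(I+\cA+\mathcal E_t)^{-1}.
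\]
Since $\Omega$ commutes with $\Sigma_t$, we have $\Theta_t=\log\det(I+\mathcal E_t\cG)$. Thus
\begin{equation}\label{path}
\Theta-\Theta_0=\int_0^1\Tr\bigl(\Omega^{-1}(\Sigma-\Sigma_0)\,\iota^*\cG_t\iota\bigr)dt.
\end{equation}

\emph{Large indices.} The symmetric part of $\cG_t^{-1}$ is $X=I+\frac12\iota\Sigma_t\iota^*$. Hence $\|X^{1/2}\cG_tX^{1/2}\|\le1$. In particular $\|\cG_t\|\le1$, and the $k$-th diagonal $2\times2$ block of $\iota^*\cG_t\iota$ has norm at most $(1+tS_k/2)^{-1}$. The large indices contribute to \eqref{path}, in absolute value, at most
\[
C\sum_{S_k>K}\log(1+S_k)\le C\log(1+K)\Lambda_\nu(R/K)\le C\cN K^{-1}\log(1+K).
\]

\emph{Small indices.} For $j\ge j_0$, let $P_j$ project onto the indices with $2^{-j-1}<S_k\le2^{-j}$. If $P_j\ne0$, then $2^{j+1}R\le2\rho$, and \eqref{trunc} gives $\|\Sigma P_j\|_2^2\le C2^{-j}\cN$. The operator
\[
(\cG_t-I)\mathbf 1_E\iota=-\cG_t(\cA+\mathcal E_t)\mathbf 1_E\iota
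\]
has norm at most $2$. Use \eqref{hs}, Lemma~\ref{aux} with $w=\mathbf 1_E$, \eqref{approx}, and $\cL(\mathcal E_t)\le C\cN$. They bound its Hilbert--Schmidt norm by $C\sqrt{\cN}\log M$. With \eqref{bad} we get
\[
\|(\cG_t-I)\iota P_j\|_2\le C\sqrt{\cN}\bigl(\log M+2^{j/2}\mu(E^c)^{1/4}\bigr).
\]
Choose $\log M=2^{j/4}$. By the Cauchy--Schwarz inequality, these indices contribute to \eqref{path}
\[
\Tr(\Omega^{-1}\Sigma P_j)+O(\cN b_j),\qquad b_j=\min\bigl(1,(1+\cI)2^{-j/4}\bigr)^{1/4}.
\]
The trace is the same for $\bar\mu$, and all estimates apply to $\bar\mu$ with $c=1$. Consequently,
\begin{equation}\label{ends}
|\Theta-\bar\Theta|\le|\Theta_0-\bar\Theta_0|+C\cN\Bigl(\frac{\log(1+K)}K+\sum_{j\ge j_0}b_j\Bigr).
\end{equation}
For $K=1$ there are no middle indices, and $\sum_{j\geq0}b_j\le C\log(2+\cI)$. This proves the first assertion. The bracket tends to zero as $K\to\infty$. It remains to show $\Theta_0-\bar\Theta_0=o(\cN)$ for fixed $K$.

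\emph{Middle indices.} Let $P$ project onto these indices. Its rank is at most $C_K\cN$. We use the conditional time rescaling of Rosenblatt \cite{Ros},
\[
\tau(x,y)=\int_0^yc(x,y')\,dy',\qquad(\cU g)(x,y)=g(x,\tau(x,y)).
\]
The map $\cU:L^2(\bar\mu)\to L^2(\mu)$ is an isometry. Acting componentwise, it satisfies $\cU\bar\iota=\iota$. We claim that
\begin{equation}\label{mid}
\|\cG\iota P-\cU\bar\cG\bar\iota P\|_2^2=o(\cN).
\end{equation}

The operator $\bar\cA$ preserves each of the mutually orthogonal spaces $(\psi_k\otimes L^2[0,1])\oplus(\phi_k\otimes L^2[0,1])$. On the $k$-th space it is $S_k$ times a fixed skew-adjoint contraction. So the functions of $y$ that occur in the columns of $\bar\cG\bar\iota P$ lie in a compact subset of $L^2[0,1]$ depending only on $K$. Given $\delta>0$, we can therefore choose the orthogonal projection $\mathcal P$ onto polynomials in $y$ of some fixed degree so that $Y=\mathcal P\bar\cG\bar\iota P$ satisfies
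\[
\|Y-\bar\cG\bar\iota P\|_2+\|(I+\bar\cA)Y-\bar\iota P\|_2\le\delta\sqrt{\cN}
\]
for all large $R$. The polynomials in the columns of $Y$ are uniformly bounded. Hence \eqref{bad} gives
\[
\|\mathbf 1_{E^c}\cU Y\|_2^2\le C_{K,\delta}\,\cN\mu(E^c)^{1/2}.
\]

Let $\varphi$ be a polynomial with $|\varphi|\le1$ on $[0,1]$, and let $w=\mathbf 1_E\varphi(\tau)$. For $g\in L^2(\nu)$,
\[
T_\mu\mathbf 1_E\cU(g\otimes\varphi)=T_\mu w\jmath g,\qquad\cU T_{\bar\mu}(g\otimes\varphi)=\Bigl(\int_0^\tau\varphi\Bigr)\jmath T_\nu g .
\]
By a change of variable, $|\hat w-\int_0^\tau\varphi|\le\int_0^1\mathbf 1_{E^c}c\,dy$. The right side has $L^2(\mu)$ norm at most $\mu(E^c)^{1/2}$. The adjoints behave in the same way. Apply Lemma~\ref{aux}, \eqref{ub} and \eqref{approx} to a basis of the polynomials. This gives
\[
\limsup_{R\to\infty}\cN^{-1}\cL\bigl((\cU\bar\cA-\cA\mathbf 1_E\cU)\mathcal P\bigr)\le C_{K,\delta}\,\mu(E^c)^{1/2}.
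\]
Now use the identity
\[
\cG\iota P-\mathbf 1_E\cU Y=\cG\Bigl[\cU\bigl(\bar\iota P-(I+\bar\cA)Y\bigr)+\mathbf 1_{E^c}\cU Y+(\cU\bar\cA-\cA\mathbf 1_E\cU)Y\Bigr].
\]
The left side has norm at most $2$. By \eqref{hs}, \eqref{tri} and the preceding estimates,
\[
\limsup_{R\to\infty}\cN^{-1/2}\|\cG\iota P-\cU\bar\cG\bar\iota P\|_2\le C\delta+C_{K,\delta}\,\mu(E^c)^{1/4}.
\]
Letting $M\to\infty$ and then $\delta\to0$ proves \eqref{mid}.

Since $\iota^*\cU=\bar\iota^*$, the rank bound and \eqref{mid} give $\|W_0-\bar W_0\|_1=o(\cN)$. For $X$ on the segment between $W_0$ and $\bar W_0$, we have $\|(\Omega+X)^{-1}\|\le1$. Thus $|\Theta_0-\bar\Theta_0|\le\|W_0-\bar W_0\|_1=o(\cN)$.
\end{proof}

\section{Proof of the main results}\label{s:proof}
\subsection{Finite entropy}
By \eqref{bridge}, the next proposition contains Theorem~\ref{main} for $D(F)<\infty$.

\begin{proposition}\label{ind}
Let $d\ge1$ and $\mu\in\mathcal M_d$ with $\Ent(\mu)<\infty$. For all $R>0$,
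\begin{equation}\label{two}
-C\log(2+\Ent(\mu))\le\frac{\Delta_\mu(R)}{R\ell^{d-2}}\le C(1+\Ent(\mu)).
\end{equation}
As $R\to\infty$, the ratio tends to $(d-1)\kappa_dD(\mu)$.
\end{proposition}
\begin{proof}
For $d=1$, $\Delta_\mu=0$. Assume the proposition in dimension $q=d-1$, and put $\theta=\kappa_q/\pi=(d-1)\kappa_d$. We may take $\mu$ to be a copula. Since $|\Delta_\mu(R)|\le R^2$, we may also take $R$ large.

Let $\eta\in\mathcal M_q$ have finite entropy. By the induction hypothesis, \eqref{sum} and \eqref{tensor}, the two ratios
\begin{equation}\label{hyp}
\frac{Z_\Pi(R)-Z_\eta(R)}{\ell^{q-1}},\qquad\frac{\Delta_{\eta\otimes dy}(R)}{R\ell^{q-1}}
\end{equation}
obey the bounds in \eqref{two} with $\Ent(\eta)$, and tend to $\theta D(\eta)$. For $q=1$ both vanish. The lower bound in \eqref{two} now follows from \eqref{master}, the inequality $\Tr S\ge\Phi$, and Proposition~\ref{bdy}.

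For a probability density $g$ with respect to $\nu$, put
\[
\mathcal D_\rho(g)=\frac{N_\rho(1)-N_\rho(g)}{\ell(\rho)^{q-1}},\qquad h(g)=1+\Ent(\nu)+\Ent(g\nu)+\Ent(g\nu|\nu).
\]
The functional $\mathcal D_\rho$ is convex. We claim that
\begin{equation}\label{dom}
\mathcal D_\rho(g)\le Ch(g),\qquad\rho\ge1.
\end{equation}
Write $g=\sum_{j\ge0}m_jg_j$, where $g_j$ is the normalized restriction of $g$ to $\{g\le1\}$ for $j=0$, and to $\{e^{j-1}<g\le e^j\}$ for $j\ge1$. Then $g_j\le e^j/m_j$. Lemma~\ref{crude} and the bounds for \eqref{hyp} give
\[
\mathcal D_\rho(g)\le C\sum_jm_j\bigl(1+\Ent(\nu)+j+\log(1/m_j)+\Ent(g_j\nu)\bigr).
\]
Here $\sum m_j\Ent(g_j\nu)=\Ent(g\nu)+\sum m_j\log(1/m_j)$. Comparison with a geometric law gives $\sum m_j\log(1/m_j)\le1+\sum jm_j$. Finally, $\sum jm_j\le2+\Ent(g\nu|\nu)$. This proves \eqref{dom}.

By \eqref{chain}, $\int h(c_y)\,dy=1+2\Ent(\mu)$. So \eqref{master}, \eqref{ric1} and \eqref{dom} give the upper bound in \eqref{two}.

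For the limit, put $\Psi(g)=D(g\nu)+\Ent(g\nu|\nu)-D(\nu)$. Lemma~\ref{szego} and the limit of \eqref{hyp} show that
\begin{equation}\label{bdd}
\mathcal D_\rho(g)\to\theta\Psi(g)\qquad\text{for bounded }g.
\end{equation}
Suppose only that $h(g)<\infty$. Write $g=(1-\delta)g'+\delta g''$, where $g',g''$ are the normalized restrictions to $\{g\le M\}$ and $\{g>M\}$. As $M\to\infty$, dominated convergence for the density of $g\nu$ and its marginals gives $\Psi(g')\to\Psi(g)$ and $\delta h(g'')\to0$. Convexity, \eqref{dom} and \eqref{bdd} then imply $\limsup_\rho\mathcal D_\rho(g)\le\theta\Psi(g)$. By \eqref{ric1}, Fatou's lemma with the majorant \eqref{dom}, and \eqref{chain},
\[
\limsup_{R\to\infty}\frac{\Tr S-\Phi}{\cN}\le\theta\int_0^1\Psi(c_y)\,dy=\theta\bigl(D(\mu)-D(\nu)\bigr).
\]
In the other direction, \eqref{ric2} and \eqref{bdd} give, for each $n$,
\[
\liminf_{R\to\infty}\frac{\Tr S-\Phi}{\cN}\ge\theta\bigl(D(c^{(n)}\bar\mu)-D(\nu)\bigr).
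\]
The densities of $c^{(n)}\bar\mu$ and of its marginals are martingales that converge to those of $\mu$. Their entropies converge, by Jensen's inequality and Fatou's lemma. So $D(c^{(n)}\bar\mu)\to D(\mu)$.

Now divide \eqref{master} by $\cN$. Its first three terms tend to $\theta D(\nu)$, $\theta(D(\mu)-D(\nu))$ and $0$. This completes the induction.
\end{proof}

\subsection{Infinite entropy}
In this case we use the fact that the lower bound in \eqref{two} is only logarithmic in the entropy.

\begin{proof}[Proof of Theorem~\ref{main} for $D(F)=\infty$]
Let $\mu$ be the copula of $F$. Obtain the copula $\mu_n$ by spreading the mass of each cube of level $n$ uniformly over that cube. Then $e_n=\Ent(\mu_n)\le dn$, and $e_n\to\Ent(\mu)=\infty$. For large $n$, put
\[
\epsilon=n^{-2},\qquad p=1+\epsilon,\qquad\zeta=\Bigl(\sum_k\sigma_k^p\Bigr)^{1/p}=\frac{1+O(\epsilon\log n)}{\pi\epsilon}.
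\]
In dimension $j$ we have $\|T_\Pi\|_p=\zeta^j$. By \eqref{schatten}, \eqref{ub} and \eqref{two}, every $\eta\in\mathcal M_j$, $j\le d$, satisfies
\begin{equation}\label{sp}
\|T_\eta\|_p\le C\epsilon^{-j},\qquad\|T_\eta\|_p^p\le\zeta^{jp}\bigl(1+C\epsilon\log(2+\Ent(\eta))\bigr).
\end{equation}

First replace $\mu$ by $\mu'=\mu_{n^3}$. Restrict the orthant kernel to pairs that lie in different intervals of level $n^3$ in every coordinate. The restricted kernel has the same singular values for both measures. By inclusion--exclusion, the rest is a signed sum of $2^d-1$ pinchings. Each of them refines the partition into $2^{n^3}$ slabs of equal mass in some direction. Therefore
\[
\bigl|\|T_\mu\|_p-\|T_{\mu'}\|_p\bigr|\le C2^{-n^3\epsilon/p}\epsilon^{-d}\longrightarrow0.
\]

By \eqref{compare}, some coordinate of $\mu_n$ has mutual information $i_n\ge e_n/(d-1)$ with the others. Call this coordinate $y$. Let $J$ be the interval of level $n$ containing $y$, and $Q$ the cube of level $n$ containing $x$. The conditional Shannon entropy is then $H(J|Q)=n\log2-i_n$. Write $T_{\mu'}=T_1+T_2+T_3$ by restricting the kernel to
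\[
J'=J,\qquad\quad J'<J\text{ and }Q'\ne Q,\qquad\quad J'<J\text{ and }Q'=Q,
\]
where primes refer to the integration variable.

The operator $T_1$ is equivalent to $\bigoplus_J2^{-n}T_{\eta_J}$, where $\eta_J$ is the normalized restriction to the slab, stretched to the unit cube. The average of $\Ent(\eta_J)$ is $e_{n^3}$. By \eqref{sp}, Jensen's inequality and $n^2\epsilon=1$,
\[
\|T_1\|_p\le\zeta^d\bigl(1-\epsilon n\log2+C\epsilon\log(2+e_{n^3})\bigr).
\]

For $T_2$, classify pairs by the first coordinate in which $Q$ and $Q'$ differ, by the dyadic level at which that coordinate separates, and by the level at which $y$ and $y'$ separate. There are at most $dn^2$ classes. Each kernel comes from an orthant kernel in $d-2$ coordinates by pinchings and multiplication by indicators. Hence $\|T_2\|_p\le Cn^2\epsilon^{2-d}\le C\epsilon\zeta^d$.

For $T_3$, fix $Q$ and let $p_J>0$ be the conditional probabilities of the intervals given $Q$. Divide $[0,1]$ into consecutive intervals of lengths $p_J$. Average the Fourier series
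\[
\tfrac12\operatorname{sgn}(t-s)=\sum_{k\in\mathbb Z,\ k\text{ odd}}\frac{e^{i\pi k(t-s)}}{i\pi k}
\]
over pairs of these intervals; for equal weights, compare \cite{Ma}. The average of $e^{i\pi kt}$ over an interval of length $p_J$ has modulus at most $\min(1,1/(|k|p_J))$. Adding $\frac12-\frac12\mathbf 1_{\{J'=J\}}$, we get Hilbert space vectors with
\[
\mathbf 1_{\{J'<J\}}=\langle a_J,b_{J'}\rangle,\qquad\|a_J\|^2,\ \|b_J\|^2\le w_J:=\pi^{-1}\log(1/p_J)+C.
\]
Multiplying a kernel by inner products of vectors of norm at most one is a contraction in the operator and trace norms. By interpolation, it is a contraction in every Schatten norm. So the block of $T_3$ over $Q$ has $p$-norm at most $m_Q\|T_{\nu_Q}\|_p$. Here $m_Q\nu_Q$, with $\nu_Q\in\mathcal M_{d-1}$, is the $x$-marginal of $w_J\mu'$ restricted to $Q\times[0,1]$. The density of $\nu_Q$ is constant on cubes of level $n^3$, so $\Ent(\nu_Q)\le dn^3$. Also $\sum_Qm_Q=H(J|Q)/\pi+C$. By \eqref{sp},
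\[
\|T_3\|_p\le\bigl(H(J|Q)/\pi+C\bigr)\zeta^{d-1}(1+C\epsilon\log n)\le\epsilon\zeta^d(n\log2-i_n+C).
\]

The terms $n\log2$ cancel when we add the three bounds. Thus
\begin{equation}\label{gain}
\|T_\mu\|_p\le\zeta^d\Bigl(1-\frac{\epsilon\,e_n}{d-1}+C\epsilon\log(2+e_{n^3})\Bigr).
\end{equation}
Suppose that $\Delta_\mu(R)/(R\ell^{d-2})$ is bounded above. Then \eqref{schatten} gives $\|T_\mu\|_p\ge\zeta^d(1-C_\mu\epsilon)$. So $e_n\le C'_\mu\log(2+e_{n^3})$ by \eqref{gain}. As $e_n\to\infty$, it follows that $e_n\geq2$ and $e_{n^3}\ge e_n^4$ for all large $n$. Iterating from one such $n$ gives $2^{4^k}\le dn^{3^k}$ for all $k$, which is impossible. The upper limit is therefore infinite, and \eqref{bridge} finishes the proof.
\end{proof}

\subsection{Eigenvalue sums and small balls}
\begin{proof}[Proof of Corollary~\ref{cor}]
Let $\mu$ be the copula. Apply Lemma~\ref{szego} in dimension $d$ with $g=1$, to $\Pi$ and to $\mu$. With Proposition~\ref{ind} and \eqref{sum}, it gives
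\[
\|T_\Pi^\rho\|_1-\|T_\mu^\rho\|_1=\frac{\kappa_d}\pi(D(F)+o(1))\ell(\rho)^{d-1}.
\]
Choose $\rho$ so that $\kappa_d\rho\,\ell(\rho)^{d-1}=\pi n$. By \eqref{count}, each norm is a sum of $n+o(n)$ singular values, and those of index at least $n/2$ are $O(1/\rho)$. We may therefore replace each norm by the sum of the first $n$ singular values, with error $o(\log^{d-1}n)$. By interlacing, passing to $\sqrt{\lambda_k}$ changes each sum by at most $1$. This proves \eqref{kyfan}.

Sytaya's theorem \cite[Thm.~2]{NP} states that, for a positive summable sequence $\lambda_k^F$,
\[
\mathbb P(\omega_F^2\le\varepsilon^2)\sim\Bigl(\pi\sum_k\Bigl(\frac{R_F^2\lambda_k^F}{1+R_F^2\lambda_k^F}\Bigr)^2\Bigr)^{-1/2}e^{-M_F/2}.
\]
Here $M_F$ is the maximum of $L_F(R)-R^2\varepsilon^2$, attained at $R_F$. Put $R_0=\frac12\kappa_d\varepsilon^{-2}(2\log(1/\varepsilon))^{d-1}$. By \eqref{count}, the maximized function at $R=zR_0$ is $(2z-z^2+o(1))R_0^2\varepsilon^2$. It is concave in $R^2$. Hence $R_F\sim R_\Pi\sim R_0$ and $M_\Pi\sim\frac12\kappa_dR_0\ell(R_0)^{d-1}$. The logarithm of the prefactor is $O(\log(1/\varepsilon))$. Moreover,
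\[
(L_\Pi-L_F)(R_F)\le M_\Pi-M_F\le(L_\Pi-L_F)(R_\Pi).
\]
Theorem~\ref{main} now gives $1-M_F/M_\Pi=(2(d-1)D(F)+o(1))/\ell(R_0)$. Since $\ell(R_0)\sim2\log(1/\varepsilon)$, this proves \eqref{ball}.
\end{proof}

\section{Illustrations}\label{s:ex}
\subsection{A solvable copula}
Place $m$ cubes of side $1/m$ along the diagonal of $[0,1]^d$, and reflect the first coordinate. Let $\mu$ be uniform on their union. Points of different cubes are almost surely incomparable, so $T_\mu$ is equivalent to the direct sum of $m$ copies of $T_\Pi/m$. For $n$ divisible by $m$, \eqref{count} gives directly
\[
\sum_{k\le n}\bigl(s_k(T_\Pi)-s_k(T_\mu)\bigr)=\sum_{n/m<k\le n}s_k(T_\Pi)\sim\frac{\kappa_d}\pi\log m\,\log^{d-1}n .
\]
Here $D(\mu)=\log m$, in agreement with \eqref{kyfan}. The total correlation is $\Ent(\mu)=(d-1)\log m$, so it cannot replace $D$ when $d\ge3$.

\subsection{Gaussian copulas}
For a nonsingular correlation matrix $\mathsf C$, we have $D=\frac12\log\bigl(\det\mathsf C\prod_i(\mathsf C^{-1})_{ii}\bigr)$. For $d=2$ and correlation $r$, Theorem~\ref{main} reads
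\[
\frac{\mathbb E\,e^{-R^2\omega_F^2/2}}{\mathbb E\,e^{-R^2\omega_\Pi^2/2}}=(1-r^2)^{-R/(4\pi)}e^{o(R)} .
\]
In particular, within this family the CvM limit law determines $|r|$.

\section{Conclusion}\label{s:con}
The KL spectrum of $B_F$ in $L^2(dF)$ determines the dual total correlation of $F$. The only continuous multiparameter rescalings that preserve the standard spectrum act on each coordinate separately. Equivalently, the limiting CvM table for the uniform distribution is correct at all levels only for null hypotheses with independent coordinates.

Two refinements are not proved here. When $D(F)=\infty$, we obtain an infinite upper limit, and do not know whether it is a limit. When $D(F)<\infty$, the second term is obtained for sums over the spectrum. It remains to determine which regularity of the density gives it for the individual eigenvalues.

\end{document}
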